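\documentclass[preprint,floatfix,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage{cleveref}

\newcommand{\diff}{\,\text{d}}
\newcommand{\kl}{D_\text{KL}}
\newcommand{\neff}{n_\text{eff}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A short proof that nested sampling error estimates agree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nested sampling has two standard error estimates: Skilling's, from information theory, and Keeton's, from moments. Fowlie et al.\ showed that they have the same leading terms and bounded the remaining ones. We give a short proof of this result. A one-step recursion turns Keeton's variance into the integral of a square, and the bounds on both estimates then come from the fact that a tail probability is uniformly distributed. The proof holds for any number of live points and iterations, with explicit remainders. It improves one constant, and shows that Skilling's estimate can never be much the smaller of the two. We also prove that the uncertainty in one run matches the scatter between runs, without assuming a differentiable likelihood, and end with three solvable examples.
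\end{abstract}

\maketitle

\section{Introduction}

Nested sampling (NS; \cite{skilling,ashton}) computes the Bayesian evidence in the form
\begin{equation}
Z=\int_0^1 L(X)\diff X,
\end{equation}
where $L(X)\ge0$ is the likelihood on the contour that encloses prior volume $X$, and so is non-increasing. A run with $M$ live points and $N$ iterations returns likelihoods $L_1\le\dots\le L_N$. Their volumes are $X_k=t_1\cdots t_k$, with $X_0=1$, where the compression factors $t_k$ are independent with density $Mt^{M-1}$ on $(0,1)$. The evidence is approximated by
\begin{equation}\label{eq:sum}
Z(t)=\sum_{k=1}^N L_k\,(X_{k-1}-X_k)+L_{N+1}X_N .
\end{equation}
The last term may be dropped, $L_{N+1}=0$, or estimated from the final live points, $L_{N+1}\ge L_N$. We treat both choices.

There are two well-known estimates of $M$ times the squared relative error. Skilling's~\cite{skilling} is $\kl$, the Kullback-Leibler divergence of the posterior from the prior. Keeton's~\cite{keeton} is
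\begin{equation}\label{eq:K}
K=\frac{M\Var Z(t)}{\hat Z^2},\qquad \hat Z=\E Z(t),
\end{equation}
with the $L_k$ held fixed. Keeton evaluated $K$ as a double sum and observed that it is numerically close to $\kl$. Fowlie et al.~\cite{fowlie} found the reason. If $\mu$ and $\sigma$ are the posterior mean and standard deviation of $-\ln X$, their main result is that
\begin{align}
\kl&=\mu-1-B, && 0\le B\le\ln\mu,\label{eq:claim1}\\
K&\simeq\mu-1+A-G, && 0\le A\le\tfrac12,\quad 0\le G\le\sigma.\label{eq:claim2}
\end{align}
The second line assumes $N\lesssim M^2$, and neglects both the truncation of the run and terms of order $1/M$ that involve moments of $\ln X$. They obtain it by expanding the double sum and summing by parts. They bound $B$ using a maximum entropy theorem, a mixture representation of the posterior and the concavity of entropy.

Our proof needs none of these steps, nor the double sum itself. We prove \cref{eq:claim1} in \cref{sec:info} and \cref{eq:claim2} in \cref{sec:moments}, with $\sigma/\sqrt3$ in place of $\sigma$ and with bounds on everything that was neglected. In \cref{sec:coverage} we prove the second result of ref.~\cite{fowlie}, on repeated runs, which was argued there by linearisation. Examples follow in \cref{sec:examples}, and \cref{app:discrete} translates our integrals into the sums used in ref.~\cite{fowlie}.

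\section{The information-theoretic estimate}\label{sec:info}

To cover truncated runs, we allow a non-increasing likelihood to be \emph{cut} at some $X_*$, that is, replaced by zero for $X\le X_*$. We write $Z\in(0,\infty)$ for the resulting evidence and measure the cut by
\begin{equation}
\epsilon=\frac{X_*\sup L}{Z}.
\end{equation}
Without a cut, we set $\epsilon=0$.

The posterior density of $y=-\ln X$ and its tail probability are
\begin{equation}
p(y)=\frac{XL(X)}{Z},\qquad T(y)=\int_y^\infty p(s)\diff s=\frac1Z\int_0^X L(x)\diff x .
\end{equation}
Angle brackets denote averages over $p$, and integrals over $y$ run from $0$ to $\infty$ unless marked otherwise. We assume that $\mu=\langle y\rangle$ is finite.

We use two facts. The first is that
\begin{equation}\label{eq:key}
T(y)-p(y)=\frac1Z\int_0^X\big[L(x)-L(X)\big]\diff x\ \ge\ -\epsilon ,
\end{equation}
since the integrand can be negative only for $x\le X_*$. The second holds for any density on $(0,\infty)$. Because $\text{d}T=-p\diff y$,
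\begin{equation}\label{eq:uniform}
\text{$T$ is uniform on $(0,1)$ under $p$,}\qquad \int T\diff y=\mu,\qquad \int yT\diff y=\tfrac12\langle y^2\rangle .
\end{equation}

In particular $\langle\ln T\rangle=-1$. By definition $\kl=\langle\ln(L/Z)\rangle=\mu+\langle\ln p\rangle$, and so $\kl=\mu-1-B$ with $B=\langle\ln(T/p)\rangle$. By \cref{eq:key} on the left and Jensen's inequality on the right,
\begin{equation}
\int_0^1\ln\frac{s}{s+\epsilon}\diff s\ \le\ B\ \le\ \ln\langle T/p\rangle\ \le\ \ln\int T\diff y .
\end{equation}
The left-hand side is $-g(\epsilon)$, where $g(\epsilon)=(1+\epsilon)\ln(1+\epsilon)-\epsilon\ln\epsilon$ and $g(0)=0$. Thus
\begin{equation}\label{eq:skilling}
\boxed{\kl=\mu-1-B,\qquad -g(\epsilon)\le B\le\ln\mu,}
\end{equation}
which for $\epsilon=0$ is \cref{eq:claim1}.

The ingredients of this half of the proof are known. The split of $\kl$ into $\mu$ minus an entropy appears in refs.~\cite{ashton,fowlie}, and writing that entropy as $1+\langle\ln(T/p)\rangle$ is the hazard-rate formula of McFadden~\cite{mcfadden}. Goc and Flamich~\cite{goc} compare $\kl$ with their channel simulation divergence, which equals $\mu-1$. They too use a uniform tail probability and Jensen's inequality, though in the likelihood variable.

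\section{The moment estimate}\label{sec:moments}

Fix a run with $L_N>0$. The compression factors have moments
\begin{equation}
\E t=q=\frac{M}{M+1},\qquad \E t^2=\frac{M}{M+2}=q^2r,\qquad r=1+\frac{1}{M(M+2)} .
\end{equation}
The run defines a \emph{step likelihood}, equal to $L_k$ on $(q^k,q^{k-1}]$ for $k\le N$ and to $L_{N+1}$ on $(0,q^N]$. Its evidence is $\hat Z$, and its $\kl$ is Skilling's estimate as computed from the run~\cite{keeton}. In this section $p$, $T$, $\mu$, $\sigma$ and $\kl$ refer to the step likelihood. \Cref{sec:info} applies to it, with $\epsilon=L_Nq^N/\hat Z$ if the last term in \cref{eq:sum} is dropped and $\epsilon=0$ if it is kept.

We evaluate \cref{eq:sum} from the inside out. We have $Z(t)=W_0$, where
\begin{equation}
W_N=L_{N+1},\qquad W_{k-1}=L_k+t_k\,(W_k-L_k).
\end{equation}
Since $t_k$ is independent of $W_k$,
\begin{align}
\E W_{k-1}&=(1-q)L_k+q\,\E W_k,\label{eq:mean}\\
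\Var W_{k-1}&=q^2(r-1)\,(\E W_k-L_k)^2+q^2r\,\Var W_k .\label{eq:var}
\end{align}
Iterating \cref{eq:var} from $\Var W_N=0$ gives a sum of squares,
\begin{equation}\label{eq:squares}
K=\frac1{M+2}\sum_{k=1}^N r^{k-1}\left[\frac{q^k(\E W_k-L_k)}{\hat Z}\right]^2 .
\end{equation}
By \cref{eq:mean}, $\E W_k$ is the average of the step likelihood over $(0,q^k]$. Comparison with \cref{eq:key} now shows that \emph{the bracket equals $T-p$ at every point of the $k$th step}. In the variable $y$ each step has length $\delta=\ln(1+1/M)$. Hence, exactly,
\begin{equation}\label{eq:exact}
K=\int_0^{N\delta}w\,(T-p)^2\diff y,\qquad w=\frac{r^{k-1}}{(M+2)\delta}\quad\text{on the $k$th step}.
\end{equation}

Beyond $N\delta$ we have $T-p=0$. If we replace $w$ by one, expand the square and use $\langle T\rangle=1/2$, we therefore get
\begin{equation}\label{eq:V}
V\equiv\int(T-p)^2\diff y=\mu-1+A-G,\qquad A=\langle p\rangle,\quad G=\int T(1-T)\diff y .
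\end{equation}
Both $A$ and $G$ are non-negative. By \cref{eq:key}, $A\le\langle T+\epsilon\rangle=1/2+\epsilon$. As $1-2T$ is uniform on $(-1,1)$, integration by parts and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:gini}
G=\langle y\,(1-2T)\rangle=\langle(y-\mu)(1-2T)\rangle\le\sigma/\sqrt3 .
\end{equation}

It remains to bound the effect of $w$. From $1/(M+1)\le\delta\le1/M$ we find $r\le e^{\delta/M}$ and then $1-2/M\le w\le e^{y/M}$. Since $y\le N/M$ in \cref{eq:exact}, it follows that $|w-1|\le e^{N/M^2}(2+y)/M$. Also $(T-p)^2=T(T-p)+p(p-T)\le T+\epsilon p$. Integrating the product of these bounds with \cref{eq:uniform},
\begin{equation}\label{eq:eta}
|K-V|\le\eta\equiv\frac{(1+\epsilon)\,e^{N/M^2}}{2M}\,\big\langle(y+2)^2\big\rangle .
\end{equation}
We have shown that for every run, and all $M$ and $N$,
\begin{equation}\label{eq:keeton}
\boxed{\big|K-(\mu-1+A-G)\big|\le\eta,\qquad 0\le A\le\tfrac12+\epsilon,\qquad 0\le G\le\frac{\sigma}{\sqrt3}.}
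\end{equation}
For $N\lesssim M^2$, the remainder $\eta$ is of the order neglected in ref.~\cite{fowlie}. This proves \cref{eq:claim2} and completes the proof of the main result.

One more line orders the two estimates. Since $\langle\ln(1-T)\rangle=-1$ and $1+\ln x\le x$,
\begin{equation}\label{eq:BG}
B=\left\langle1+\ln\frac{T(1-T)}{p}\right\rangle\le\left\langle\frac{T(1-T)}{p}\right\rangle\le G .
\end{equation}
As $\kl-V=G-B-A$, we obtain a comparison that is free of $\ln\mu$,
\begin{equation}\label{eq:compare}
\boxed{-\tfrac12-\epsilon-\eta\ \le\ \kl-K\ \le\ \frac{\sigma}{\sqrt3}+g(\epsilon)+\eta.}
\end{equation}
This confirms the expectation in ref.~\cite{fowlie} that Skilling's estimate is the conservative one when a large $\sigma$ drives the two apart.

Related calculations in the NS literature include forward recursions for the moments of the evidence~\cite{polychord} and the sensitivity of the evidence to a single compression factor~\cite{higson}. Up to truncation, $V$ is a form of the asymptotic variance of Chopin and Robert~\cite{chopin}. \Cref{eq:gini} is the classical bound on Gini's mean difference~\cite{glasser}, and \cref{eq:BG} adapts an argument used for cumulative residual entropy~\cite{rao}.

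\section{Coverage in repeated runs}\label{sec:coverage}

So far the $L_k$ were fixed. In repeated runs with exact constrained sampling, $L_k=L(X_k)$ is random and hence so is $\hat Z$. We now compare its scatter with the uncertainty $K$ reported by one run.

Let $L$ be non-increasing and integrable. Fix a depth $\tau>0$ such that $L$ is positive and continuous at $X_*=e^{-\tau}$. We take $N=\lceil\tau M\rceil$ and $L_{N+1}=0$, and let $M\to\infty$. In this section $Z$, $p$, $T$, $\epsilon$ and $V$ refer to the true likelihood cut at $X_*$, while $L$ itself remains uncut.

First consider one run. For all $M$ at once we may write $-\ln X_k=\Gamma_k/M$, where the $\Gamma_k$ are partial sums of independent unit exponentials. Almost surely $\Gamma_k/k\to1$. The step likelihood then converges to the cut likelihood at every continuity point of the latter in $(0,1)$. It is bounded by $L_N\to L(X_*)$ and vanishes for $y>\tau+1$. Moreover, $w\to1$ uniformly. Bounded convergence in \cref{eq:exact} gives
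\begin{equation}\label{eq:single}
\hat Z\to Z,\qquad K\to V\qquad\text{in probability}.
\end{equation}
In the same way, the run's $\mu$, $\sigma$ and $\kl$ tend to those of the cut likelihood.

For the scatter we use the Poisson representation of Walter~\cite{walter}. For $0<\lambda<\sup L$, let $e^{-u(\lambda)}$ be the length of the interval on which $L>\lambda$, so that $\int e^{-u(\lambda)}\diff\lambda=\int_0^1L\diff X<\infty$. Let $n(u)$ count the $k\ge1$ with $\Gamma_k/M\le u$, which is a Poisson process of rate $M$. Almost surely, $L_k>\lambda$ exactly when $k>n(u(\lambda))$. Slicing $\hat Z=\sum_kL_k(q^{k-1}-q^k)$ at height $\lambda$ thus gives
\begin{equation}
\hat Z=\int\xi(u(\lambda))\diff\lambda,\qquad \xi(u)=\max\big(q^{n(u)}-q^N,\,0\big).
\end{equation}
From independent increments and $\E s^{n(u)}=e^{-Mu(1-s)}$,
\begin{equation}\label{eq:cov}
\Cov\big(q^{n(u)},q^{n(v)}\big)=e^{-q(u+v)}\big(e^{q^2\min(u,v)/M}-1\big).
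\end{equation}
By the Chernoff bound, outside an event whose probability is exponentially small in $M$, we have $\xi(u)=q^{n(u)}-q^N$ for fixed $u<\tau$ and $\xi(u)=0$ for fixed $u>\tau$. All these variables are bounded by one in magnitude, so for $u,v\neq\tau$,
\begin{equation}\label{eq:limit}
M\Cov\big(\xi(u),\xi(v)\big)\to
\begin{cases}
e^{-u-v}\min(u,v)&u,v<\tau,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
By continuity at $X_*$, at most one $\lambda$ has $u(\lambda)=\tau$.

To integrate this limit we need a dominating function. As $\xi(u)$ is a $1$-Lipschitz function of $q^{n(u)}$, \cref{eq:cov} gives $M\Var\xi(u)\le u$. For $u\ge4\tau$, we also have
\begin{equation}
\Var\xi(u)\le\E\xi(u)\le\Pr\big(n(u)\le\tau M\big)\le2^{\tau M}\,\E2^{-n(u)}\le e^{-Mu/4}.
\end{equation}
Hence, for all large $M$ and all $u$, $M\Var\xi(u)\le Ce^{-2u}$ with $C$ depending only on $\tau$. The left-hand side of \cref{eq:limit} is therefore at most $Ce^{-u-v}$ in magnitude, which is integrable over the two heights. By dominated convergence, and writing $\min(u,v)$ as the length of $\{y>0:y<u,\ y<v\}$,
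\begin{equation}
M\Var\hat Z\to\int_0^\tau\left[\int_{y<u(\lambda)<\tau}e^{-u(\lambda)}\diff\lambda\right]^2\diff y .
\end{equation}
Whenever $L$ is continuous at $X=e^{-y}$, the inner integral runs from $L(X)$ to $L(X_*)$ and equals
\begin{equation}
\int_0^X\big[\min\big(L(x),L(X_*)\big)-L(X)\big]\diff x=Z\,(T-p+\epsilon).
\end{equation}
With the triangle inequality in $L^2(0,\tau)$, we conclude that
\begin{equation}\label{eq:repeat}
\boxed{\frac{M\Var\hat Z}{Z^2}\to V_\text{rep}=\int_0^\tau(T-p+\epsilon)^2\diff y,\qquad \big|\sqrt{V_\text{rep}}-\sqrt V\big|\le\epsilon\sqrt\tau .}
\end{equation}
By \cref{eq:single,eq:repeat}, the uncertainty in one run and the scatter between runs agree at leading order in $M$, apart from a truncation term. If the uncut posterior has a finite mean of $-\ln X$, that term vanishes as $\tau\to\infty$, because $\tau\epsilon Z\le\int_0^{X_*}(-\ln x)L(x)\diff x\to0$.

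\section{Examples}\label{sec:examples}

Three problems with $\epsilon=0$ show what can and cannot be improved.
\begin{enumerate}
\item Let $L$ be constant for $X\le e^{-a}$ and zero elsewhere. Then $T-p$ is one for $y<a$ and zero afterwards, and $\kl=V=\mu-1=a$. The bounds $B\ge0$ and $A\le1/2$ are attained.

\item Let $L=X^{1/\mu-1}$ with $\mu\ge1$. Then $T=e^{-y/\mu}$ and $\sigma=\mu$, and
\begin{equation}
\kl=\mu-1-\ln\mu,\qquad V=\frac{(\mu-1)^2}{2\mu}.
\end{equation}
The bound $B\le\ln\mu$ is attained. For large $\mu$ we have $\kl-V\sim\sigma/2$, so \cref{eq:compare} needs a term linear in $\sigma$.

\item Let $L=1+s$ for $X\le1/2$ and $L=1-s$ elsewhere, with $s>0$ small. Then $V=s^2\ln2$ exceeds $\kl=s^2/2+\mathcal{O}(s^4)$. The constant $-1/2$ in \cref{eq:compare} therefore cannot be replaced by zero.
\end{enumerate}

\section{Summary}

Both NS error estimates measure the gap between the posterior density $p$ of $-\ln X$ and its tail probability $T$. Skilling's is $\mu-1-\langle\ln(T/p)\rangle$, and Keeton's is $\int(T-p)^2\diff y$ with a weight that is close to one for $M\gg1$ and $N\ll M^2$. Their common leading terms and the bounds of ref.~\cite{fowlie} follow from the uniformity of $T$ and the inequality $p\le T$, which expresses the monotonicity of the likelihood. The same squared gap governs the scatter between repeated runs.

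\appendix

\section{Discrete form of the result}\label{app:discrete}

Ref.~\cite{fowlie} takes $L_{N+1}=0$ and writes the terms in \cref{eq:claim2} as sums involving
\begin{equation}
P_k=\frac{L_kq^k}{M\hat Z},\qquad F_k=\sum_{i\le k}P_i,\qquad \frac1{\neff}=\sum_kP_k^2 .
\end{equation}
In place of $\mu$, $A$ and $G$ it has $\langle k/M\rangle$, $M/\neff$ and
\begin{equation}
R=2\sum_kP_kF_{k-1}\big(k/M-\langle k/M\rangle\big)=2\Cov_p(F_{k-1},k/M),
\end{equation}
where $\Cov_p$ is the posterior covariance. We check that these agree with our terms up to order $1/M$.

In the setting of \cref{sec:moments}, $P_k$ is the posterior distribution of the step index $k=\lfloor y/\delta\rfloor+1$. Integrating $p^2$ over each step gives
\begin{equation}
A=\sum_k\frac{L_k^2}{\hat Z^2}\,\frac{q^{2k-2}-q^{2k}}{2}=\frac{M+1/2}{\neff}.
\end{equation}
We know that $A\le1/2+\epsilon$, and Jensen's inequality gives $A\ge e^{\langle\ln p\rangle}=e^{-1-B}\ge1/(e\mu)$. This recovers the bounds on the effective sample size, in the form
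\begin{equation}
\frac{2M+1}{1+2\epsilon}\le\neff\le\left(M+\tfrac12\right)e\mu .
\end{equation}

On the $k$th step $MP_k\le p\le1+\epsilon$. Together with the bounds on $\delta$, this gives
\begin{equation}
0\le\frac kM-y\le\frac{1+y}{M},\qquad
0\le1-T-F_{k-1}\le\frac{1+\epsilon}{M},\qquad
0\le A-\frac{M}{\neff}\le\frac{1+\epsilon}{2M}.
\end{equation}
By \cref{eq:gini}, $G=2\Cov_p(1-T,y)$. Since $|\Cov_p(a,b)|\le\langle b\rangle\sup a$ for non-negative $a$ and $b$,
\begin{align}
|R-G|&\le2\,\big|\Cov_p(F_{k-1},k/M-y)\big|+2\,\big|\Cov_p(1-T-F_{k-1},y)\big|\nonumber\\
&\le\frac{2(1+\mu)+2(1+\epsilon)\mu}{M}.
\end{align}
Adding these differences to \cref{eq:keeton},
\begin{equation}
\boxed{\left|K-\left(-1+\left\langle\frac kM\right\rangle+\frac{M}{\neff}-R\right)\right|\le\eta+\frac{5(1+\epsilon)(1+\mu)}{M}.}
\end{equation}
Lastly, $R\ge0$ because $F_{k-1}$ and $k/M$ are both non-decreasing in $k$. As $F_{k-1}$ lies in $[0,1]$, its standard deviation is at most $1/2$, so by the Cauchy-Schwarz inequality $R$ is at most the standard deviation of $k/M$.

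\end{document}
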